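\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
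\newcommand{\bO}{\mathbf{O}}
\newcommand{\Rc}{R^{\mathrm{c}}}
\newcommand{\Rq}{R^{\mathrm{q}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Adv}{Adv}

\title{Two Points Suffice: Dimension-Free Minimax Estimation\\ of Matrix Functions under a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating a diagonal entry of $\Phi(A)$ from $n$ independent matrix-valued samples with mean $A$. Here $\Phi$ is any function of one or several Hermitian matrices that respects direct sums and unitary changes of basis. Take the worst case over the dimension and over all finitely supported classical, or finite-dimensional quantum, samples of matrix variance at most $\sigma^2$. For $n\ge 9$, the optimal root mean squared error is then within universal constants of $\Omega_\Phi(\sigma/\sqrt n)$, where $\Omega_\Phi$ is the operator modulus of continuity. So Le Cam's two-point bound is tight for this whole class, without linearity, smoothness or convexity. The proof is a quantum argument, also for classical samples.

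For $\norm{A}\le 1/2$, we show that the optimal error with $T$ quantum queries to a block-encoding of $A$ has order $\Omega_\Phi(1/T)$. Hence $n$ samples of unit variance are worth $\sqrt n$ queries for every such $\Phi$. We also show that the Aleksandrov--Peller bound on operator moduli is sharp for every concave scalar modulus. For spectra in a bounded interval, the rate is therefore $O(n^{-1/2})$ exactly for operator Lipschitz functions, and it is $n^{-1/2}\log n$ for the hardest Lipschitz function. Finally, for an arbitrary functional of a finite-dimensional state, a matrix-weighted two-point bound characterizes the sample complexity, up to constant factors in sample size and accuracy.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Classical functional estimation.}
Suppose that we see $n$ independent samples from an unknown distribution $P$ and want the value of a functional $F(P)$. The simplest lower bound on the error is Le Cam's \cite{LC73}: find two distributions at Hellinger distance about $n^{-1/2}$ on which $F$ differs. Donoho and Liu \cite{DL91} showed that the best such pair gives the minimax rate for every \emph{linear} functional on a \emph{convex} class; see also \cite{JN09,PW19}. For nonlinear functionals in high dimension, two points often give the wrong answer. Sharp rates have then come from polynomial approximation and moment matching, tailored to the functional \cite{CL11,JVHW15,TV21}.

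Many nonlinear functionals have the form
\begin{equation}\label{eq:form}
F(P)=\bra{v}\,\Phi\Big(\sum_z p_z X(z)\Big)\ket{v},
\end{equation}
where each outcome $z$ carries a matrix $X(z)$, or a tuple of matrices, and $v$ is a known vector. Entries of precision matrices, spectral projections, high powers and matrix geometric means are examples. The usual analysis first bounds the error of the sample mean in operator norm \cite{Tro15}. That error depends on the dimension. For diagonal matrices with independent random signs, it stays equal to $1$ with high probability once the dimension is much larger than $2^n$. Moreover, the sample mean may fall outside the domain of $\Phi$. This leads to our first question.
\begin{equation}\label{q:1}
\textit{What is the dimension-free minimax rate of \eqref{eq:form}, for a given $\Phi$?}\tag{$*$}
\end{equation}

\paragraph{Quantum functional estimation.}
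A quantum state $\rho$ is itself the mean of a matrix-valued observable, namely the SWAP operator \cite{LMR14}. This is the basis of the samplizer \cite{WZ25a,WZ25b}, which simulates $T$ queries to a block-encoding of $\rho$ with about $T^2$ copies. Wang \cite{Wan26a} recently used it to pass from a quantum query algorithm to an estimator for classical data. He obtained the minimax mean squared error $\alpha/n$ for $\sum_i p_i^\alpha$ and $\tr(\rho^\alpha)$, for large $\alpha$ and $\alpha\lesssim n\lesssim\alpha^{3-o(1)}$.

Three things happen together in that example. A two-point bound is tight for a nonlinear functional in unbounded dimension. Classical and quantum samples give the same rate. And an estimator derived from a query algorithm is optimal.
\begin{equation}\label{q:2}
\textit{Is there a general class of functionals for which all three always hold?}\tag{$**$}
\end{equation}

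\paragraph{Our contributions.}
We answer both questions when the noise is constrained only through its matrix variance. The structure that replaces linearity and convexity is compatibility with direct sums.

\begin{theorem}[Informal]
Let $\Phi$ respect direct sums and unitary conjugation. In the worst case over dimensions and over noise of bounded matrix variance, the minimax rate for \eqref{eq:form} is given by two distributions on a binary alphabet. The rate is the same for quantum samples. On matrices of norm at most $1/2$ and at unit variance, it is also the optimal error of $\sqrt n$ quantum queries.
\end{theorem}

\subsection{Main results}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Fix $g\ge1$. For a tuple $A=(A_1,\dots,A_g)$ of Hermitian matrices of one size, put $\norm{A}=\max_j\norm{A_j}$.

\begin{definition}[Free functions]
A \emph{free set} $\cD=\bigcup_d\cD_d$ consists of $g$-tuples of $d\times d$ Hermitian matrices and is closed under direct sums and simultaneous unitary conjugation. A \emph{free function} $\Phi$ maps each $A\in\cD_d$ to a $d\times d$ Hermitian matrix, with
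\[
\Phi(A\oplus B)=\Phi(A)\oplus\Phi(B),\qquad \Phi(U^\dag AU)=U^\dag\Phi(A)U .
\]
Its \emph{operator modulus of continuity} is
\[
\Omega_\Phi(\delta)=\sup\big\{\norm{\Phi(A)-\Phi(B)} : d\ge1,\ A,B\in\cD_d,\ \norm{A-B}\le\delta\big\}\in[0,\infty].
\]
\end{definition}

Every real function $f$ on a subset of $\R$ gives a free function $A\mapsto f(A)$. So do geometric means, pseudo-inverses and joint functions of commuting matrices. The set $\cD$ need not be convex, and $\Phi$ need not be continuous.

An \emph{experiment} consists of a dimension $d$, a unit vector $v\in\CC^d$, a finite-dimensional space $\cH$, and Hermitian operators $X_1,\dots,X_g$ on $\CC^d\otimes\cH$. All of these are known. An unknown state $\rho$ on $\cH$ has mean $A=A(\rho)$, where $A_j=\tr_\cH[X_j(I\otimes\rho)]$. We call $\rho$ \emph{admissible} if
\begin{equation}\label{eq:adm}
A\in\cD \quad\text{and}\quad \tr_\cH\big[(X_j-A_j\otimes I)^2(I\otimes\rho)\big]\preceq\sigma^2I\ \text{ for all }j .
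\end{equation}
The target is $F(\rho)=\bra{v}\Phi(A(\rho))\ket{v}$. The dimension-free minimax risk is
\[
\Rq_n=\sup_{\text{experiments}}\ \inf_{\hat F}\ \sup_{\rho\text{ admissible}}\big(\E[(\hat F-F(\rho))^2]\big)^{1/2},
\]
where $\hat F$ ranges over estimators that use $n$ copies of $\rho$. The classical risk $\Rc_n$ is defined by restricting to $X_j=\sum_zX_j(z)\otimes\proj{z}$ and diagonal $\rho$. This is the setting of \eqref{eq:form}, with a finite alphabet of any size, and the variance condition reads $\E(X_j-A_j)^2\preceq\sigma^2I$.

\begin{theorem}[Minimax estimation of free functions]\label{thm:main}
There is a universal constant $C$ such that, for every free function $\Phi$, every $\sigma>0$ and every $n\ge9$,
\[
\frac{\sqrt3}{4}\,\Omega_\Phi\Big(\frac{\sigma}{\sqrt n}\Big)\le \Rc_n\le \Rq_n\le C\,\Omega_\Phi\Big(\frac{\sigma}{\sqrt n}\Big).
\]
If $\cD$ contains all $g$-tuples, the bounds hold for all $n\ge1$, and the plug-in estimator achieves $C=2$. In that case $\sqrt n\Rc_n$ and $\sqrt n\Rq_n$ both converge to $\sigma L_\Phi$, where $L_\Phi=\sup_{\delta>0}\Omega_\Phi(\delta)/\delta\in[0,\infty]$.
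\end{theorem}

The same modulus governs query algorithms. A \emph{block-encoding} of $A\in\cD_d$ is a unitary $O$ on $\CC^r\otimes\CC^g\otimes\CC^d$ with top-left block $A_1\oplus\dots\oplus A_g$. A query is one use of controlled $O$ or controlled $O^\dag$. Other gates are not counted. For given $(d,r,v)$, take the infimum of the errors with which $T$ queries can estimate $\bra v\Phi(A)\ket v$, with probability at least $0.9$, for every block-encoding of every $A\in\cD_d$. Let $\varepsilon_T$ be the supremum of this quantity over $(d,r,v)$.

\begin{theorem}[Samples versus queries]\label{thm:query}
Let $\Phi$ be a free function with $\norm{A}\le1/2$ on $\cD$. Then $\varepsilon_T\asymp\Omega_\Phi(1/T)$ for all $T\ge1$. In particular, $\Rc_n\asymp\Rq_n\asymp\varepsilon_{\lceil\sqrt n\rceil}$ for $\sigma=1$ and $n\ge9$.
\end{theorem}

To get explicit rates we need to know how large operator moduli can be. Let $w\colon[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $w(0)=0$. Let $\Lambda_w$ be the class of $f\colon[0,1]\to\R$ with $\abs{f(x)-f(y)}\le w(\abs{x-y})$, applied to matrices with spectrum in $[0,1]$. Aleksandrov and Peller \cite{AP10} proved that every $f\in\Lambda_w$ satisfies
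\begin{equation}\label{eq:AP}
\Omega_f(\delta)\lesssim w_*(\delta)\coloneqq\delta\int_\delta^1\frac{w(t)}{t^2}\,dt\qquad(0<\delta\le1/2).
\end{equation}
For Lipschitz functions the right side is $\delta\log(1/\delta)$. They studied sharpness in \cite{AP11} and constructed a bounded Lipschitz function on $\R$ with modulus $\gtrsim\delta\sqrt{\log(1/\delta)}$. We know of no stronger lower bound in the literature. We close this gap for every $w$.

\begin{theorem}[Sharp operator moduli]\label{thm:sharp}
For every $w$ as above, there is $f\in\Lambda_w$ with $\Omega_f(\delta)\asymp w_*(\delta)$ for all $0<\delta\le1/2$.
\end{theorem}

Our last result concerns functionals that are not free. Let $\cP$ be any set of states on a finite-dimensional space $\cH$, for instance a set of distributions, and let $F\colon\cP\to\R$ be arbitrary. Let $N(\varepsilon)$ be the least number of copies that estimate $F$ within $\varepsilon$, with probability at least $0.9$, on all of $\cP$. For a finite list of purifications $\psi_a\in\cH\otimes\cH$ of states $\rho_a\in\cP$, put $H_{ab}=1-\langle\psi_a|\psi_b\rangle$. A state may occur with several purifications. With $\circ$ the entrywise product, define
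\begin{equation}\label{eq:adv}
\Adv(\varepsilon)=\sup\frac{\norm{\Gamma}}{\norm{\Gamma\circ H}} .
\end{equation}
The supremum is over all lists and all $\Gamma\ne0$ with $\Gamma_{ab}=0$ whenever $\abs{F(\rho_a)-F(\rho_b)}\le\varepsilon$. It is $0$ if there is no such $\Gamma$.

\begin{theorem}[General functionals]\label{thm:general}
For all $\cP$ and $F$ as above and all $\varepsilon>0$,
\[
\tfrac13\Adv(2\varepsilon)\le N(\varepsilon)\le40\Adv(\varepsilon/19)+1 .
\]
\end{theorem}

If $\Gamma$ has a single nonzero entry, the best purifications turn \eqref{eq:adv} into the inverse squared Hellinger distance of two distributions. That is Le Cam's bound. Theorem~\ref{thm:general} says that matrix weights always make it tight. The lists have unbounded length, so this is a characterization and not an efficient way to compute $N$.

\subsection{Techniques}

\subsubsection{Upper bounds}

By the minimax theorem, it is enough to handle a prior on finitely many hypotheses $a$, with means $A(a)$. We put the label $a$ in superposition and purify the samples. The label and the purifying registers together form the \emph{environment}.

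\paragraph{Step 1: Collect the hypotheses into one point.}
The direct sum $\bA=\bigoplus_aA(a)$ is a single element of $\cD$, and $\Phi(\bA)$ contains all the functional values.

\paragraph{Step 2: The environment almost commutes with $\bA$.}
An observable of the environment commutes with the sample mean. On the vectors that can actually occur, the sample mean acts like $\bA$ up to $\sigma/\sqrt n$. This uses only second moments, and the dimension plays no role. So the compression $\Gamma$ of the observable to the label register almost commutes with $\bA$.

\paragraph{Step 3: Apply the two-point modulus.}
The tuples $\bA$ and $e^{-i\Gamma}\bA e^{i\Gamma}$ are two nearby points of $\cD$. Hence $\Gamma$ almost commutes with $\Phi(\bA)$, with error controlled by $\Omega_\Phi$.

\paragraph{Step 4: Decode.}
It follows that the environment can barely detect a phase $e^{isF(a)}$ on the label when $s\Omega_\Phi$ is small. The samples must then have recorded $F(a)$, and the pretty good measurement recovers it.

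\paragraph{Comparison with prior approaches.}
The estimator of \cite{Wan26a} starts from a polynomial approximation and averages many short runs of a samplized circuit. Their bias is what limits its range of optimality. We approximate nothing, and we use no property of $\Phi$ beyond its modulus. The arguments of \cite{DL91,JN09} use convexity to reduce composite hypotheses to two points. Direct sums play that role here.

\subsubsection{Lower bounds}

The sample and query lower bounds are ordinary two-point arguments. For Theorem~\ref{thm:sharp}, we define a function on a Cantor set whose slope changes sign from each scale to the next. Its divided difference at two points then depends mainly on the first digit where they differ. This kernel is translation invariant on the Boolean cube, and a Fourier computation shows that the scales add up in $\ell_1$.

\subsection{Related work}

Smooth functionals of covariance operators and of Gaussian means, including entries of matrix functions, are studied in \cite{Kol21,KZ21}. Those works fix the noise law and use it for bias reduction, which can beat the worst case for a given matrix variance. Spectral functionals of quantum states generally need moment matching; see \cite{FOW26,Wan26b,BST26}.

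For a function of one matrix, the link between operator moduli and commutators is in \cite{AP10}. Rieffel \cite{Rie14} treated standard deviation as a commutator seminorm, a viewpoint that underlies our plug-in bound. The pretty good measurement is studied in \cite{HW94,BK02}, and Lemma~\ref{lem:pgm} is a variant of the error bounds there.

Entries of matrix functions can be estimated by singular value transformation \cite{GSLW19}. Montanaro and Shao \cite{MS24} gave lower bounds by approximate degree in the sparse-access model. Our query upper bound adapts the catalyst proof of the adversary bound by Belovs and Yolcu \cite{BY23}, which builds on \cite{BSS03,Rei11,Bel15}. The ratio \eqref{eq:adv} is modeled on the adversary bound for queries \cite{Amb02,HLS07}. Adversary arguments that involve copies of a state appear in \cite{BR20}.

\subsection{Discussion}

Our rates are worst-case over the noise, and for a general domain our estimator is not explicit. We leave three questions.
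\begin{enumerate}
\item For which free sets can the minimax rate be reached in polynomial time?
\item What replaces $\Omega_\Phi$ when the variance bound depends on the mean? For the SWAP observable the variance is $I-\rho^2$.
\item Can \eqref{eq:adv} be evaluated for a functional whose sample complexity is not yet known?
\end{enumerate}

\section{Overview}

The upper bounds of Theorems~\ref{thm:main} and~\ref{thm:query} are proved in Section~\ref{sec:upper}. Their lower bounds and Theorem~\ref{thm:sharp} are proved in Section~\ref{sec:lower}, and Theorem~\ref{thm:general} in Section~\ref{sec:general}. Here we collect consequences. We write $\Omega$ for $\Omega_\Phi$ from now on.

\subsection{Explicit rates}

\begin{corollary}\label{cor:rates}
Let $\sigma=1$ and $n\ge9$, and let $R_n$ be either $\Rc_n$ or $\Rq_n$.
\begin{enumerate}
\item A free function has $R_n=O(n^{-1/2})$ if and only if it is operator Lipschitz, that is, $L_\Phi<\infty$.
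\item For $f(x)=\abs{x}$ on $[-1,1]$, we have $R_n\asymp n^{-1/2}\log\log n$.
\item Every $f\in\Lambda_w$ has $R_n\lesssim w_*(n^{-1/2})$, and a single $f\in\Lambda_w$ attains this order for all $n$. For $1$-Lipschitz functions on $[0,1]$ the order is $n^{-1/2}\log n$.
\item Let $f\colon\R^g\to\R$ be H\"older of order $\beta\in(0,1)$, applied to commuting tuples. Then $R_n=O(n^{-\beta/2})$, with a constant depending on $f$, $g$ and $\beta$. This order is attained by $f(x)=\abs{x_1}^\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. For the first item, $\Omega(\delta)/\delta$ is nonincreasing by Lemma~\ref{lem:scale}. The others follow from Fact~\ref{fact:moduli} and Theorem~\ref{thm:sharp}. The last lower bound already holds for scalars.
\end{proof}

In the last item only the means are assumed to commute. The sample means need not, so the plug-in estimator is not defined.

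\subsection{High confidence}

\begin{corollary}
Let $\Phi$ be a free function and let $3\le k\le n$ be integers. In the worst case over classical or quantum experiments, the smallest error achievable with probability $1-e^{-k}$ is $\asymp\Omega(\sigma\sqrt{k/n})$.
\end{corollary}

\begin{proof}
Run the estimator of Proposition~\ref{prop:basic} on $k$ blocks of $m=\lfloor n/k\rfloor$ samples. Each run errs by more than $K\Omega(\sigma/\sqrt m)$ with probability at most $4/\sqrt K$. The median does so with probability at most $2^k(4/\sqrt K)^{k/2}$, which is at most $e^{-k}$ for a large constant $K$. Now use Lemma~\ref{lem:scale}.

For the lower bound, use the experiment \eqref{eq:two} with $s=\sqrt{k/(4n)}$. The two error probabilities of any test sum to at least $\frac12(1-s^2)^n\ge\frac12e^{-k/3}>2e^{-k}$. So the error is at least $\frac12\Omega(2\sigma s)$.
\end{proof}

\subsection{Trace functionals of several states}

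For trace functionals of states we obtain an upper bound only.

\begin{corollary}
Let $\Phi$ be a free function defined on all $g$-tuples, and let $\rho=(\rho_1,\dots,\rho_g)$ be states on $\CC^d$. From $2n$ copies of each state, $\tr(\rho_1\Phi(\rho))$ can be estimated with root mean squared error at most $2\Omega(n^{-1/2})+\norm{\Phi(\rho)}/\sqrt n$.
\end{corollary}

\begin{proof}
Take $\cH=(\CC^d)^{\otimes g}$ with the state $\rho_1\otimes\dots\otimes\rho_g$. Let $X_j$ swap the register $\CC^d$ with the $j$-th factor of $\cH$. Its mean is $\rho_j$ and its variance is $I-\rho_j^2\preceq I$. Form the sample mean $\bar X$ from $n$ copies. Let each of $n$ further copies of $\rho_1$ play the role of the register $\CC^d$, and measure the average of the $n$ resulting operators $\Phi(\bar X)$.

By \eqref{eq:plug}, each of them acts on the purified input like $\Phi(\rho)$ on its own copy of $\rho_1$, up to a vector of norm $2\Omega(n^{-1/2})$. The average of these $n$ independent observables has mean $\tr(\rho_1\Phi(\rho))$ and standard deviation at most $\norm{\Phi(\rho)}/\sqrt n$.
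\end{proof}

\section{Preliminaries}

\subsection{Basic notations}

We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the operator, trace and Hilbert--Schmidt norms, and we often omit identity factors. A contraction is a matrix of norm at most $1$. The Schur multiplier norm $\norm{m}_{\mathrm S}=\sup_{\norm Z\le1}\norm{m\circ Z}$ is submultiplicative under entrywise products. If $m_{xy}=\langle u_x|v_y\rangle$, then $\norm m_{\mathrm S}\le\max_x\norm{u_x}\max_y\norm{v_y}$. For Hermitian $Y$, differentiation in $s$ gives
\begin{equation}\label{eq:duhamel}
\norm{e^{isY}Ze^{-isY}-Z}\le\abs s\,\norm{[Y,Z]},
\end{equation}
and the same holds in trace norm.

\subsection{Quantum information}

An estimator is a POVM on $\cH^{\otimes n}$ with real outcomes. On diagonal states it is a randomized classical estimator, so $\Rc_n\le\Rq_n$.

\begin{fact}[Powers--St\o rmer \cite{PS70}]\label{fact:ps}
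For $G,G'\succeq0$, we have $\norm{\sqrt G-\sqrt{G'}}_2^2\le\norm{G-G'}_1$. Hence, in a large enough purifying space, each purification of $G$ is within distance $\norm{G-G'}_1^{1/2}$ of a purification of $G'$.
\end{fact}

\begin{fact}[Random purification \cite{TWZ25}]\label{fact:purify}
For finite-dimensional $\cH$ and every $n$, there is a channel that maps $\rho^{\otimes n}$ to $\E\,\proj{\psi}^{\otimes n}$ for all $\rho$, where $\psi\in\cH\otimes\cH$ is a Haar-random purification of $\rho$.
\end{fact}

\begin{lemma}[Minimax theorem]\label{lem:minimax}
Let $\cP$ be a set of states on a finite-dimensional space. Let the loss be $\abs{\hat F-F}^{1/2}$ or $\mathbf 1[\abs{\hat F-F}>\varepsilon]$. If every finitely supported prior has an $n$-copy estimator of average risk at most $r$, then some $n$-copy estimator has risk at most $r$ on all of $\cP$.
\end{lemma}

\begin{proof}
The POVMs with outcomes in $[-\infty,\infty]$ form a weakly compact convex set, on which each risk is affine and lower semicontinuous. For a finite subset of $\cP$, the real vectors that dominate some risk vector therefore form a closed convex set. If it missed $(r,\dots,r)$, strict separation would give a prior with Bayes risk above $r$. (We may perturb this prior to have full support.) So the claim holds on finite subsets, and compactness extends it to $\cP$. Outcomes $\pm\infty$ can be replaced by $0$.
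\end{proof}

\subsection{Operator moduli of continuity}

\begin{fact}\label{fact:moduli}
The following bounds are known.
\begin{enumerate}
\item \cite{AP10} If $f\colon\R\to\R$ has modulus of continuity $w$, then $\Omega_f(\delta)\lesssim\delta\int_\delta^\infty w(t)t^{-2}dt$. Extending $f\in\Lambda_w$ and $w$ by constants gives \eqref{eq:AP}.
\item \cite{AP11} For $f(x)=\abs x$ on $[-1,1]$ and $0<\delta\le1$, we have $\Omega_f(\delta)\asymp\delta\log(2+\log(1/\delta))$.
\item \cite{NP14} If $f\colon\R^g\to\R$ is H\"older of order $\beta\in(0,1)$, then $\Omega_f(\delta)\le C(f,g,\beta)\,\delta^\beta$ on commuting tuples.
\end{enumerate}
\end{fact}

The next two lemmas hold for every free function.

\begin{lemma}[Scaling]\label{lem:scale}
$\Omega(K\delta)\le K\Omega(\delta)$ for $K\ge1$.
\end{lemma}

\begin{proof}
Let $A,B\in\cD_d$ with $\norm{A-B}\le K\delta$. Write $A\oplus B=I\otimes A+P\otimes(B-A)$, where $P=\diag(0,1)$. Choose a planar rotation $U$ with $\norm{U^\dag PU-P}=1/K$. Conjugation by $U\otimes I$ moves $A\oplus B$ by at most $\delta$. It moves $\Phi(A\oplus B)$ by exactly $\norm{\Phi(A)-\Phi(B)}/K$.
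\end{proof}

In particular, if $\Omega$ is zero or infinite at one positive point, it is so at all of them. The upper bounds are trivial in those cases, so we assume $0<\Omega<\infty$ when proving them.

\begin{lemma}[Commutators]\label{lem:comm}
Let $A\in\cD_d$ and $B\in\cD_{d'}$. Let $\Gamma$ be a $d\times d'$ contraction with $\norm{A_j\Gamma-\Gamma B_j}\le\delta$ for all $j$. Then
\[
\norm{\Phi(A)\Gamma-\Gamma\Phi(B)}\le\min\{2\Omega(\delta),\,L_\Phi\delta\}.
\]
\end{lemma}

\begin{proof}
Pass to $A\oplus B$ and $\left(\begin{smallmatrix}0&\Gamma\\\Gamma^\dag&0\end{smallmatrix}\right)$. We may then assume that $A=B$ and that $\Gamma$ is Hermitian. By \eqref{eq:duhamel}, the tuple $e^{is\Gamma}Ae^{-is\Gamma}\in\cD$ is within $\abs s\delta$ of $A$. Therefore
\[
\norm{[\Phi(A),e^{is\Gamma}]}\le\Omega(\abs s\delta).
\]
Dividing by $s$ and letting $s\to0$ gives the bound $L_\Phi\delta$.

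Taking $s=\pm1$ gives $\norm{[\Phi(A),Y]}\le\Omega(\delta)$ for $Y=\sin\Gamma$. So $\norm{[\Phi(A),Y^k]}\le k(\sin1)^{k-1}\Omega(\delta)$. Now $\Gamma=\arcsin Y$, and the Taylor coefficients of $\arcsin$ are nonnegative. Summing gives $\norm{[\Phi(A),\Gamma]}\le\Omega(\delta)/\cos1\le2\Omega(\delta)$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In Sections~\ref{sec:plug}--\ref{sec:final} we fix an experiment and put $\delta=\sigma/\sqrt n$.

\subsection{The sample mean and the plug-in estimator}\label{sec:plug}

Let $X_j^{(i)}$ act as $X_j$ on $\CC^d$ and the $i$-th sample. The sample mean is $\bar X_j=\frac1n\sum_iX_j^{(i)}$.

\begin{lemma}\label{lem:mean}
Let $\psi\in\cH\otimes\cH'$ purify an admissible state with mean $A$. Define the isometry $J\xi=\xi\otimes\psi^{\otimes n}$ for $\xi\in\CC^d$. Then $\norm{\bar X_jJ-JA_j}\le\delta$ for all $j$.
\end{lemma}

\begin{proof}
The difference is $D=\frac1n\sum_i(X_j^{(i)}-A_j)J$. Expand $D^\dag D$. A term with $i\ne i'$ is the square of the $d\times d$ matrix $\bra\psi(X_j-A_j)\ket\psi=0$. Each of the $n$ diagonal terms is at most $\sigma^2I/n^2$ by \eqref{eq:adm}.
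\end{proof}

Suppose that $\cD$ contains all tuples. Since $\Phi(\bar X\otimes I)=\Phi(\bar X)\otimes I$, Lemma~\ref{lem:comm} with $\Gamma=J$ gives
\begin{equation}\label{eq:plug}
\norm{\Phi(\bar X)J-J\Phi(A)}\le\min\{2\Omega(\delta),\,L_\Phi\delta\}.
\end{equation}
The \emph{plug-in estimator} measures the observable $M=\bra v\Phi(\bar X)\ket v$ on $\cH^{\otimes n}$. For classical samples it evaluates $\Phi$ at the empirical mean. Its root mean squared error is $\norm{(M-F(\rho))\psi^{\otimes n}}$, which is at most the right side of \eqref{eq:plug}. This proves both upper bounds in the second part of Theorem~\ref{thm:main}.

For a general domain, $\Phi(\bar X)$ has no meaning and we need a different estimator.

\subsection{Decoding with the pretty good measurement}

Let $\pi$ be a prior on a finite set $\Theta$, and let $\omega_a$, $a\in\Theta$, be states on a space $\mathcal S$. Put $\tau=\sum_a\pi_a\omega_a$. The \emph{pretty good measurement} has elements $\pi_b\tau^{-1/2}\omega_b\tau^{-1/2}$ and is completed arbitrarily on the kernel of $\tau$. Let $\phi_a\in\mathcal S\otimes\mathcal E$ purify $\omega_a$. Let $G$ be the reduced state of $\sum_a\sqrt{\pi_a}\ket a\ket{\phi_a}$ on $\CC^\Theta\otimes\mathcal E$.

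\begin{lemma}\label{lem:pgm}
Draw $a\sim\pi$, and let $b$ be the outcome of the pretty good measurement on $\omega_a$. For every diagonal unitary $U=\diag(u_a)$ on $\CC^\Theta$,
\[
\E\abs{u_a-u_b}^2\le\norm{G-UGU^\dag}_1 .
\]
\end{lemma}

\begin{proof}
View $\sqrt{\pi_a}\phi_a$ as a matrix $N_a$ with rows indexed by $\mathcal S$, and let $N$ be the block row formed by the $N_a$. Then $N_aN_a^\dag=\pi_a\omega_a$, $NN^\dag=\tau$, and $N^\dag N$ is the complex conjugate of $G$.

The matrix $(N^\dag N)^{1/2}=N^\dag\tau^{-1/2}N$ has $(a,b)$ block $N_a^\dag\tau^{-1/2}N_b$. The squared Hilbert--Schmidt norm of this block is exactly the probability of the pair $(a,b)$. Hence $\E\abs{u_a-u_b}^2=\norm{\sqrt G-U\sqrt GU^\dag}_2^2$. Apply Fact~\ref{fact:ps}.
\end{proof}

\subsection{A basic estimator}

\begin{proposition}\label{prop:basic}
For every free function, every experiment and every $n\ge1$, there is an estimator with $\E\abs{\hat F-F(\rho)}^{1/2}\le4\,\Omega(\delta)^{1/2}$ for all admissible $\rho$.
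\end{proposition}

\begin{proof}
By Lemma~\ref{lem:minimax}, it suffices to treat a prior $\pi$ on finitely many admissible states $\rho_a$, $a\in\Theta$. Let $\psi_a\in\cH\otimes\cH'$ purify $\rho_a$, write $F_a=F(\rho_a)$, and put
\[
V=\sum_a\proj a\otimes\ket{\psi_a}^{\otimes n},\qquad
\bA_j=\sum_aA_j(\rho_a)\otimes\proj a,\qquad
\bF=\sum_aF_a\proj a .
\]
Up to a unitary, $\bA$ is a direct sum of elements of $\cD$. So $\bA\in\cD$ and $\bra v\Phi(\bA)\ket v=\bF$. Let $u=(\sqrt{\pi_a})_a$, and let $G$ be the reduced state of $Vu$ on the environment $\CC^\Theta\otimes\cH'^{\otimes n}$. We claim that
\begin{equation}\label{eq:FG}
\norm{[\bF,G]}_1\le4\Omega(\delta).
\end{equation}

Let $W$ be a Hermitian contraction on the environment, and put $\Gamma=V^\dag WV$. The operator $D_j=\bar X_jV-V\bA_j$ is block diagonal in $a$, so $\norm{D_j}\le\delta$ by Lemma~\ref{lem:mean}. Since $W$ and $\bar X_j$ act on disjoint registers, they commute. Therefore
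\[
\Gamma\bA_j-\bA_j\Gamma=V^\dag W(\bar X_jV-D_j)-(V^\dag\bar X_j-D_j^\dag)WV=D_j^\dag WV-V^\dag WD_j ,
\]
which has norm at most $2\delta$. Lemmas~\ref{lem:comm} and~\ref{lem:scale} give $\norm{[I\otimes\Gamma,\Phi(\bA)]}\le2\Omega(2\delta)\le4\Omega(\delta)$. Compressing to $v$ gives $\norm{[\Gamma,\bF]}\le4\Omega(\delta)$. Because $\bF V=V\bF$,
\[
\tr(W[\bF,G])=\bra{u}V^\dag[W,\bF]V\ket u=\bra u[\Gamma,\bF]\ket u .
\]
As $i[\bF,G]$ is Hermitian, maximizing over $W$ proves \eqref{eq:FG}.

Now apply the pretty good measurement to $\rho_a^{\otimes n}$ and output $F_b$. Let $\Delta=F_b-F_a$. Lemma~\ref{lem:pgm} with $U=e^{is\bF}$, together with \eqref{eq:duhamel} and \eqref{eq:FG}, yields
\[
\E[1-\cos(s\Delta)]\le\min\{2,\ 2s\,\Omega(\delta)\}\qquad(s>0).
\]
Integrate against $s^{-3/2}ds$, using $\int_0^\infty(1-\cos sx)s^{-3/2}ds=\sqrt{2\pi\abs x}$. This gives $\sqrt{2\pi}\,\E\abs\Delta^{1/2}\le8\,\Omega(\delta)^{1/2}$.
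\end{proof}

\subsection{Final estimator}\label{sec:final}

Let $n\ge9$. Apply Proposition~\ref{prop:basic} to nine disjoint blocks of $m=\lfloor n/9\rfloor\ge n/18$ samples, and output the median $\hat F$. Put $\Omega'=\Omega(\sigma/\sqrt m)$, so that $\Omega'\le\sqrt{18}\,\Omega(\delta)$. Each block errs by more than $t$ with probability at most $(16\Omega'/t)^{1/2}$. The median does so only if at least five blocks do. Hence
\[
\E(\hat F-F)^2\le\int_0^\infty2t\,\min\Big\{1,\binom95\Big(\frac{16\Omega'}{t}\Big)^{5/2}\Big\}\,dt\lesssim\Omega'^2 .
\]
This proves $\Rq_n\lesssim\Omega(\sigma/\sqrt n)$. \qed

\subsection{An estimator with queries}

We prove $\varepsilon_{2T}\lesssim\Omega(1/T)$. With Lemma~\ref{lem:scale} and the trivial bound $\varepsilon_1\le\Omega(1)$, this gives the upper bound of Theorem~\ref{thm:query}. Put $\eta=10^{-4}$ and $\varepsilon=\Omega(1/T)/\eta$.

First take a prior $\pi$ on finitely many block-encodings $O_a$. Define $\bA$, $\bF$ and $u$ as above, and put $\bO=\bigoplus_aO_a$. The operator $\widetilde\bO=\bigoplus_a(O_a\oplus O_a^\dag)$ acts on the label register and a query register $\cQ$. One controlled use of it costs two queries. Define
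\[
\cL(Z)=\tr_\cQ(\widetilde\bO Z\widetilde\bO^\dag-Z).
\]

\paragraph{Step 1: The target state.}
Let $\phi_a\in L^2(\R)$ be the square root of the normal density with mean $F_a$ and variance $\varepsilon^2$. We aim to prepare $\sum_a\sqrt{\pi_a}\ket a\ket{\phi_a}$. Since $\langle\phi_a|\phi_b\rangle=e^{-(F_a-F_b)^2/(8\varepsilon^2)}$, its reduced state on the label is
\[
G_\star=\E_s\big[e^{is\bF}uu^\dag e^{-is\bF}\big],\qquad s\sim\mathcal N\big(0,1/(4\varepsilon^2)\big).
\]

\paragraph{Step 2: Duality.}
Let $\Gamma$ be a Hermitian contraction on the label with $\widetilde\bO^\dag\Gamma\widetilde\bO-\Gamma\preceq I/T$. The two blocks of this inequality give $\norm{[\Gamma,\bO]}\le1/T$. Taking top-left blocks gives $\norm{[\Gamma,\bA_j]}\le1/T$. So $\norm{[\Gamma,\bF]}\le2\Omega(1/T)$ by Lemma~\ref{lem:comm}, and
\[
\tr\Gamma(G_\star-uu^\dag)\le2\Omega(1/T)\,\E\abs s\le\eta .
\]
Write the trace norm as a maximum over Hermitian contractions, and exchange minimum and maximum. Only the matrices $\Gamma$ just considered give a finite inner minimum, so
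\[
\min_{Z\succeq0}\Big\{\norm{G_\star-uu^\dag-\cL(Z)}_1+\frac{\tr Z}{T}\Big\}\le\eta .
\]
Fix a minimizer $Z$, and put $Y=G_\star-uu^\dag-\cL(Z)$.

\paragraph{Step 3: The circuit.}
For $0\le t\le T$, define
\[
G_t=\Big(1-\frac tT\Big)uu^\dag+\frac tTG_\star+\Big(\abs Y-\frac tTY\Big)+\frac{\tr_\cQ Z}{T}.
\]
Then $G_t\succeq\tr_\cQ Z/T$ and $G_{t+1}-G_t=\cL(Z)/T$. A unitary on the workspace brings any purification of $G_t$ to the form $\ket0\ket{\chi_t}+\ket1\ket\zeta$. Here $\zeta$ purifies $Z/T$, and $\chi_t$ purifies $G_t-\tr_\cQ Z/T$. Applying $\widetilde\bO$, controlled on the flag qubit, gives a purification of $G_{t+1}$. So $2T$ queries map any chosen purification of $G_0$ to any chosen purification of $G_T$.

We have $\norm{G_0-uu^\dag}_1\le\eta$ and $\norm{G_T-G_\star}_1\le2\eta$. By Fact~\ref{fact:ps}, some such circuit maps $\ket u\ket0$ to within $3\sqrt\eta=0.03$ of the target. Measuring position then estimates $F_a$ within $3\varepsilon$, with probability at least $0.96$ under the prior.

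\paragraph{Step 4: All inputs.}
The vectors of success probabilities of $2T$-query algorithms form a convex set. By separation, one algorithm succeeds with probability at least $0.95$ on every member of the finite list. For fixed $(d,r)$, choose the list to be a $1/(100T)$-net of the set of valid block-encodings. Replacing an oracle by its neighbor in the net changes the final state by at most $0.02$, and it changes the target value by at most $\Omega(1/T)$. Hence $\varepsilon_{2T}\le3\varepsilon+\Omega(1/T)$. \qed

\section{Lower Bounds}\label{sec:lower}

\subsection{Sample lower bounds}

Let $0<s<1$, and let $A,B\in\cD_d$ satisfy $\norm{A-B}\le2\sigma s$. Choose $v$ with $\abs{\bra v\Phi(A)-\Phi(B)\ket v}=\norm{\Phi(A)-\Phi(B)}$. On the alphabet $z\in\{\pm1\}$, put
\begin{equation}\label{eq:two}
X(z)=\frac{A+B}{2}+z\,\frac{A-B}{2s}.
\end{equation}
The distributions $P_\pm$ with $\E z=\pm s$ have means $A$ and $B$, and both are admissible. The Hellinger affinity of their $n$-fold products is $(1-s^2)^{n/2}$.

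Suppose that an estimator has root mean squared error at most $R$ under both. By Jensen's inequality we may take it deterministic. By Cauchy--Schwarz,
\[
(1-s^2)^{n/2}\abs{F(P_+)-F(P_-)}\le\sum_{\mathbf z}\sqrt{P_+^n(\mathbf z)P_-^n(\mathbf z)}\,\Big(\abs{\hat F-F(P_+)}+\abs{\hat F-F(P_-)}\Big)\le2R .
\]
For $s=1/(2\sqrt n)$ the affinity is at least $\sqrt3/2$. This proves $\Rc_n\ge\frac{\sqrt3}4\Omega(\sigma/\sqrt n)$ for all $n\ge1$.

It remains to show that $\liminf\sqrt n\Rc_n\ge\sigma L_\Phi$ when $\cD$ contains all tuples. If $L_\Phi=\infty$, this follows from the last bound and Lemma~\ref{lem:scale}. Otherwise fix $L<L_\Phi$, and pick $A\ne B$ and $v$ with $\bra v\Phi(A)-\Phi(B)\ket v\ge L\norm{A-B}$. By passing to a piece of the segment from $B$ to $A$, we can make $s=\norm{A-B}/(2\sigma)$ as small as we like.

In \eqref{eq:two}, let $\theta=\E z$ range over $[-s,s]$. All these distributions are admissible. The functional $\varphi(\theta)$ is Lipschitz, and its average derivative is at least $\sigma L$. The Fisher information of the sample is at most $n/(1-s^2)$. Let $p$ be a smooth prior density that vanishes at $\pm s$ and has finite Fisher information $I(p)$. The van Trees inequality \cite{GL95} gives
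\[
(\Rc_n)^2\ge\frac{\big(\int\varphi'p\big)^2}{n/(1-s^2)+I(p)} .
\]
Let $n\to\infty$. Then let $p$ tend to the uniform density in $L^1$, let $s\to0$, and let $L\to L_\Phi$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Query lower bounds}

Identify a tuple $A$ with $A_1\oplus\dots\oplus A_g$, and use the block-encoding
\[
O_A=\begin{pmatrix}A&\sqrt{I-A^2}\\\sqrt{I-A^2}&-A\end{pmatrix}.
\]
The power series of $1-\sqrt{1-x^2}$ has nonnegative coefficients, and its derivative at $1/2$ is less than $1$. So $\norm{O_A-O_B}\le2\norm{A-B}$ on $\cD_d$. If $\norm{A-B}\le1/(4T)$, the final states of a $T$-query algorithm on these two oracles are within $1/2$. Its outputs therefore cannot lie in two disjoint intervals with probability $0.9$ each. Hence $\varepsilon_T\ge\frac12\Omega(1/(4T))\ge\frac18\Omega(1/T)$. The last assertion of Theorem~\ref{thm:query} follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:scale}. \qed

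\subsection{Lower bounds on operator moduli}

We prove Theorem~\ref{thm:sharp}. Its upper bound is \eqref{eq:AP}.

\paragraph{Step 1: The function.}
Put $q=1/16$ and $b_k=w(q^k)-w(q^{k+1})\ge0$ for $k\ge1$. For an infinite binary sequence $x$, define
\[
t(x)=\sum_{k\ge1}q^kx_k,\qquad f(t(x))=\sum_{k\ge1}(-1)^kb_kx_k .
\]
If $x$ and $y$ first differ at position $j$, then $\abs{t(x)-t(y)}\ge q^j/2$. The values of $f$ differ by at most $\sum_{k\ge j}b_k=w(q^j)\le2w(q^j/2)$. So $f$ has modulus $2w$ on this Cantor set. The formula $f(r)=\inf_x\{f(t(x))+2w(\abs{r-t(x)})\}$ extends it to $[0,1]$ with the same modulus. Thus $f/2\in\Lambda_w$.

Fix $L\ge1$. Compare the sequences that vanish up to position $L$ and then have ones exactly at the even, or exactly at the odd, positions. This gives
\begin{equation}\label{eq:scalar}
\Omega_f(q^L)\ge w(q^{L+1}).
\end{equation}

\paragraph{Step 2: The divided difference.}
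Index matrices by $x,y\in\{0,1\}^L$, padded with zeros, and let $A=\diag(t(x))$. Put $a_j=b_j/q^j$ and $\Sigma=\sum_{j\le L}a_j$. Let $s_k(x,y)=x_k-y_k$. Let $e_j(x,y)$ be $1$ if $x$ and $y$ first differ at $j$, and $0$ otherwise. In this step, products and inverses of kernels are entrywise, and indices run up to $L$.

Since $s_k=(x_k-\frac12)-(y_k-\frac12)$, we have $\norm{s_k}_{\mathrm S}\le1$. Since $e_j=s_j^2\prod_{i<j}\mathbf 1[x_i=y_i]$, we have $\norm{e_j}_{\mathrm S}\le1$. Put $h_j=s_j\sum_{k>j}q^{k-j}s_k$. Then $\norm{h_j}_{\mathrm S}\le1/15$, so $\norm{(1+h_j)^{-1}-1}_{\mathrm S}\le1/14$.

For $x\ne y$, let $\kappa(x,y)=1/(t(x)-t(y))$ and $m(x,y)=\kappa(x,y)\big(f(t(x))-f(t(y))\big)$. Set both to $0$ on the diagonal. Where $e_j=1$, we have $t(x)-t(y)=q^js_j(1+h_j)$. Hence
\[
\kappa=\sum_j\frac{q^{-j}e_js_j}{1+h_j},\qquad
m=\sum_j\frac{e_j}{1+h_j}\Big((-1)^ja_j+s_j\sum_{k>j}(-1)^kq^{k-j}a_ks_k\Big).
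\]
With $m_0=\sum_j(-1)^ja_je_j$, it follows that
\begin{equation}\label{eq:mult}
\norm\kappa_{\mathrm S}\le2q^{-L},\qquad
\norm{m-m_0}_{\mathrm S}\le\frac{\Sigma}{14}+\frac{15}{14}\cdot\frac{\Sigma}{15}=\frac\Sigma7 .
\end{equation}

\paragraph{Step 3: Fourier analysis of the main term.}
We have $m_0(x,y)=\mu(x\oplus y)$, where $\oplus$ now denotes bitwise addition. Here $\mu(0)=0$, and $\mu(z)=(-1)^ja_j$ if the first one of $z$ is at position $j$. Let $\chi_S(z)=(-1)^{\sum_{k\in S}z_k}$ and $\hat\mu(S)=2^{-L}\sum_z\mu(z)\chi_S(z)$. Suppose that $\max S=i$. The strings whose first one comes before $i$ cancel in pairs, so
\[
\hat\mu(S)=(-1)^{i+1}2^{-i}a_i+\sum_{j>i}(-1)^j2^{-j}a_j .
\]
Put $\lambda_S=(-1)^{\max S+1}$ and $Z(x,y)=2^{-L}\sum_{S\ne\emptyset}\lambda_S\chi_S(x\oplus y)$. The eigenvalues of $Z$ are $0$ and the $\lambda_S$, so $\norm Z=1$. There are $2^{i-1}$ sets with maximum $i$. Every row of $m_0\circ Z$ therefore sums to
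\[
\sum_{S\ne\emptyset}\lambda_S\hat\mu(S)=\frac12\sum_{j=1}^La_j\Big(1+\sum_{l=1}^{j-1}(-1)^{l+1}2^{-l}\Big)\ge\frac\Sigma2 .
\]
By \eqref{eq:mult}, $\norm{m\circ Z}\ge\Sigma/2-\Sigma/7\ge\Sigma/3$.

\paragraph{Step 4: Conclusion.}
The matrix $\Gamma=\frac12q^L\,\kappa\circ Z$ is a contraction by \eqref{eq:mult}. The commutator $[A,\Gamma]$ is $\frac12q^L$ times the off-diagonal part of $Z$, so its norm is at most $q^L$. Also $[f(A),\Gamma]=\frac12q^L\,m\circ Z$. Lemma~\ref{lem:comm} gives $\Omega_f(q^L)\ge q^L\Sigma/12$. By the definition of $b_k$ and \eqref{eq:scalar},
\[
(1-q)\,q^L\sum_{k=1}^L\frac{w(q^k)}{q^k}\le q^L\Sigma+w(q^{L+1})\le13\,\Omega_f(q^L).
\]
Since $w(t)/t$ is nonincreasing, $\int_{q^k}^{q^{k-1}}w(t)t^{-2}dt\le(\ln16)\,w(q^k)/q^k$. Hence $\Omega_f(q^L)\gtrsim w_*(q^L)$. For $0<\delta\le1/2$, choose $L$ with $q^L\le\delta<q^{L-1}$. Then $\Omega_f(\delta)\ge\Omega_f(q^L)\gtrsim w_*(q^L)\ge q\,w_*(\delta)$. \qed

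\section{General Functionals}\label{sec:general}

We prove Theorem~\ref{thm:general}. For a list of purifications, let $K_{ab}=\langle\psi_a|\psi_b\rangle$, and let $K^{t}$ denote the entrywise power. Then $\norm{K^t}_{\mathrm S}\le1$ for all integers $t\ge0$.

\subsection{Matrix weights give a lower bound}

Suppose that $n$ copies estimate $F$ within $\varepsilon$ with probability $0.9$. Let $\Gamma$ be feasible for $\Adv(2\varepsilon)$. Telescoping gives
\[
\norm{\Gamma-K^n\circ\Gamma}=\Big\lVert\sum_{t<n}K^t\circ(\Gamma\circ H)\Big\rVert\le n\norm{\Gamma\circ H}.
\]
Dilate the estimator to a projective measurement, and let $V=\sum_a\proj a\otimes\ket{\psi_a}^{\otimes n}$. Split $V=V_0+V_1$, where $V_0$ keeps, for each $a$, the outcomes within $\varepsilon$ of $F(\rho_a)$. Then $\norm{V_0}\le1$ and $\norm{V_1}\le\sqrt{0.1}$. If $\Gamma_{ab}\ne0$, the correct outcomes for $a$ and $b$ are disjoint. So $V_0^\dag\Gamma V_0=0$, and
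\[
\norm{K^n\circ\Gamma}=\norm{V_0^\dag\Gamma V_1+V_1^\dag\Gamma V}\le\tfrac23\norm\Gamma .
\]
Hence $n\norm{\Gamma\circ H}\ge\norm\Gamma/3$.

\subsection{The lower bound is attained}

Let $1\le n<N(19\varepsilon)$. It suffices to show that $\Adv(\varepsilon)\ge n/40$.

\paragraph{Step 1: A hard prior on pure states.}
By Fact~\ref{fact:purify}, an estimator that works on $n$ copies of every purification would give one for $\cP$. So no such estimator has accuracy $19\varepsilon$ with probability $0.9$. By Lemma~\ref{lem:minimax}, under some finite prior on purifications, every estimator has success probability below $0.9$.

Cut $\R$ into the intervals $[k\varepsilon,(k+1)\varepsilon)$. Some residue class of $k$ modulo $20$ carries prior mass at most $1/20$. Delete it, and let $\pi$ be the conditioned prior. The remaining values of $F$ form clusters of diameter less than $19\varepsilon$, and values in different clusters differ by more than $\varepsilon$. The pretty good measurement for $\pi$ names the wrong cluster with probability more than $1/20$. Otherwise it would succeed with probability at least $0.95^2>0.9$ under the original prior.

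\paragraph{Step 2: Two separated sets.}
Give the clusters independent uniform signs. For some choice, the signs of the true label and the outcome differ with probability at least $1/40$. Let $S$ and $T$ be the labels of each sign, and let $U$ be the diagonal matrix of signs. Apply Lemma~\ref{lem:pgm} with trivial $\mathcal E$, so that $G_{ab}=\sqrt{\pi_a\pi_b}\,\overline{K^n_{ab}}$. With $G_{ST}$ the block of $G$ on $S\times T$, it gives
\[
\tfrac{4}{40}\le\norm{G-UGU}_1=4\norm{G_{ST}}_1 .
\]
By trace norm duality, some contraction $Y$ supported on $S\times T$ has $\sum_{a,b}\sqrt{\pi_a\pi_b}\,K^n_{ab}Y_{ab}\ge1/40$. Thus $\norm{K^n\circ Y}\ge1/40$.

\paragraph{Step 3: Global phases as a clock.}
Let $m=2n+1$, and let $\zeta$ be a primitive $m$-th root of unity. Consider the longer list of purifications $\zeta^j\psi_a$, for $j\in\mathbb Z_m$. Its Gram matrix is $K'_{(a,j),(b,k)}=\zeta^{k-j}K_{ab}$. For $0\le t\le2n$, let $P_t$ be the $m\times m$ matrix with entries $(P_t)_{jk}=\zeta^{t(k-j)}/m$. These are mutually orthogonal projections of rank one. With $c_t=\min\{t,2n-t\}$, put
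\[
\Gamma=\sum_{t=0}^{2n}c_t\,(K^t\circ Y)\otimes P_t .
\]
This matrix is feasible for $\Adv(\varepsilon)$, and its term $t=n$ shows that $\norm\Gamma\ge n/40$. Entrywise multiplication by $K'$ sends $(K^t\circ Y)\otimes P_t$ to $(K^{t+1}\circ Y)\otimes P_{t+1}$. Since $c_0=c_{2n}=0$,
\[
\Gamma-K'\circ\Gamma=\sum_{t=1}^{2n}(c_t-c_{t-1})\,(K^t\circ Y)\otimes P_t ,
\]
which has norm at most $1$. Hence $\Adv(\varepsilon)\ge n/40$. \qed

\end{document}
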